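\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\BB}{\mathrm{L}}
\newcommand*{\D}{\mathrm{S}}
\newcommand*{\Pos}{\mathrm{P}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\hr}{\hat{\rho}}
\newcommand*{\hs}{\hat{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
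\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A short proof of the universal recovery inequality\\ on separable Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Junge, Renner, Sutter, Wilde, and Winter bounds the relative entropy lost under a quantum channel from below by an average of negative log-fidelities achieved by rotated Petz maps. We give a short proof in the original generality: separable Hilbert spaces, a non-negative trace-class operator $\sigma$, and a state $\rho$ supported within the support of $\sigma$. The proof applies the subharmonicity of $\log|f|$ to one scalar function $f$, a regularized form of a function recently used by Yang for faithful states in finite dimensions. The regularization adds the same constant to the two outputs of the channel and leaves the inputs, the channel, and the recovery maps fixed. No interpolation of norms and no finite-dimensional approximation is needed.
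\end{abstract}

\section{Introduction}

Let $A$ and $B$ be separable Hilbert spaces. We write $\BB(A)$ for the bounded operators on $A$, $\Pos(A)$ for the non-negative trace-class operators, $\D(A)$ for those of unit trace, and $\TPCP(A,B)$ for the quantum channels from $A$ to $B$, i.e., the trace-preserving completely positive maps. The adjoint of a channel $\cN$ is denoted by $\cN^\dagger$. Logarithms are natural, and complex powers of a non-negative operator are set to zero on its kernel.

For $\sigma\in\Pos(A)$, let $\D_\sigma(A)$ consist of the states $\rho\in\D(A)$ with $\supp(\rho)\subseteq\supp(\sigma)$. Given such a pair, choose spectral decompositions $\rho=\sum_i p_i\proj{\phi_i}$ and $\sigma=\sum_j q_j\proj{\psi_j}$ in which only nonzero eigenvalues are listed. The \emph{relative entropy} is
\begin{align}\label{eq_relent}
D(\rho\|\sigma):=\sum_{i,j}w_{ij}\log\frac{p_i}{q_j}\ ,\qquad\text{where}\quad w_{ij}:=p_i\,|\langle\psi_j|\phi_i\rangle|^2\ .
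\end{align}
The weights $w_{ij}$ add up to one by the support condition. Since $p\log(q/p)\le q$, the negative terms have a finite sum, so that $D(\rho\|\sigma)\in(-\infty,+\infty]$.

Every channel obeys the \emph{data processing inequality} $D(\rho\|\sigma)\ge D(\cN(\rho)\|\cN(\sigma))$~\cite{Lin75,Uhl77}. Petz showed that if the two sides are finite and equal, then $\rho$ can be recovered from $\cN(\rho)$~\cite{Pet86,Pet88}. This is achieved by the \emph{Petz recovery map} $\cP_{\sigma,\cN}$, the completely positive trace non-increasing map determined on the support of $\cN(\sigma)$ by
\begin{align}\label{eq_petz}
\cP_{\sigma,\cN}\bigl(\cN(\sigma)^{\frac12}\,b\,\cN(\sigma)^{\frac12}\bigr)=\sigma^{\frac12}\cN^\dagger(b)\,\sigma^{\frac12}\qquad\text{for all}\quad b\in\BB(B)\ .
\end{align}
Taking the trace against $a^\dagger$ for all $a\in\BB(A)$ shows that~\eqref{eq_petz} is equivalent to the definition used in~\cite{JRSWW}, namely $\langle\cP^\dagger_{\sigma,\cN}(a),b\rangle_{\cN(\sigma)}=\langle a,\cN^\dagger(b)\rangle_\sigma$ with $\langle a,b\rangle_\omega:=\tr(a^\dagger\omega^{\frac12}b\,\omega^{\frac12})$. Appendix~\ref{app_petz} recalls the construction. The \emph{rotated Petz maps} are
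\begin{align}\label{eq_rotated}
\cR^t_{\sigma,\cN}(X):=\sigma^{-\ci t}\,\cP_{\sigma,\cN}\bigl(\cN(\sigma)^{\ci t}X\cN(\sigma)^{-\ci t}\bigr)\,\sigma^{\ci t}\ ,\qquad t\in\R\ ,
\end{align}
and the quality of a recovery is measured by the \emph{fidelity}
\begin{align}\label{eq_fid}
F(\rho,\tau):=\norm{\sqrt\rho\sqrt\tau}_1=\tr\sqrt{\rho^{\frac12}\tau\rho^{\frac12}}\ .
\end{align}

Fawzi and Renner proved that a small conditional mutual information guarantees recovery with high fidelity~\cite{FR15}, and a universal map for that setting was found in~\cite{SFR16}. For a general channel in finite dimensions, Wilde bounded the loss of relative entropy from below using one of the maps~\eqref{eq_rotated}, with $t$ depending on $\rho$~\cite{Wil15}. Junge, Renner, Sutter, Wilde, and Winter~\cite{JRSWW} replaced this choice of $t$ by an average against the probability density
\begin{align}\label{eq_beta}
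\beta_0(t):=\frac{\pi}{2\bigl(\cosh(\pi t)+1\bigr)}\ ,
\end{align}
and admitted separable spaces. Their result is Theorem~\ref{thm_main} below.

The proof in~\cite{JRSWW} first treats matrices, by combining an interpolation theorem for Schatten norms with a limit formula for a R\'enyi version of the relative entropy difference~\cite{SBW15,Wil15}. It then truncates $\rho$, $\sigma$, and $\cN$ to finite rank. Truncation changes the recovery maps, so one has to prove convergence of the Petz maps and of the rotations as well as of the relative entropies. This is the longer part of the argument.

\paragraph{Result.} We prove Theorem~\ref{thm_main} directly on separable spaces, using the scalar function
\begin{align}\label{eq_f}
f_\eps(z):=\tr\Bigl[\cN^\dagger\Bigl(\bigl(\cN(\rho)+\eps\bigr)^{\frac z2}\bigl(\cN(\sigma)+\eps\bigr)^{-\frac z2}\Bigr)\,\sigma^{\frac z2}\rho^{1-\frac z2}\Bigr]\ ,\qquad 0\le\operatorname{Re}z\le1\ ,
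\end{align}
where $\eps>0$. Up to errors that vanish with $\eps$, its slope at the origin gives the loss of relative entropy, and its modulus on the right edge of the strip is at most the fidelity of recovery. Subharmonicity of $\log|f_\eps|$ compares the two. This replaces both the interpolation theorem and the R\'enyi limit formula. The shift by $\eps$ replaces the truncation: it makes every operator in~\eqref{eq_f} bounded, and by~\eqref{eq_petz} it changes only the operator to which the recovery map is applied. No entropy inequality is assumed, not even data processing.

\paragraph{History of the problem.} The theorem has been extended to von Neumann algebras by Faulkner, Hollands, Swingle, and Wang~\cite{FHSW} and by Faulkner and Hollands~\cite{FH}, who interpolate Araki--Masuda norms, and by Junge and LaRacuente~\cite{JL}, who combine interpolation with the Haagerup reduction. We do not treat that more general setting. Multivariate trace inequalities~\cite{SBT17} give a different remainder term, the measured relative entropy for the averaged recovery map. In general it is not comparable with the one considered here (see~\cite{RRBLT}).

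The work closest to ours is that of Yang~\cite{Yang}. For faithful states in finite dimensions, Yang considers~\eqref{eq_f} with $\eps=0$, up to conjugation and rescaling, and computes its derivative at the origin. The Poisson formula for its \emph{real part} then gives an exact expression for the entropy loss, and a variant gives the bound of~\cite{SBT17}. The same function is the overlap of $\rho^{\frac12}$ with the analytic vector used in~\cite{FHSW,FH}. The scalar estimate we need is a limiting case of Hirschman's inequality~\cite{Hir52}, which was brought to this problem in~\cite{JRSWW}; we prove it from the sub-mean-value property. What we add is the use of the \emph{modulus} of this scalar function to obtain the averaged log-fidelity, together with the shift, which handles infinite dimensions and non-faithful states at once.

\section{Main result}

\begin{theorem}[{\cite[Theorem~2.1]{JRSWW}}]\label{thm_main}
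Suppose that $A$ and $B$ are separable Hilbert spaces, $\sigma\in\Pos(A)$, $\rho\in\D_\sigma(A)$, and $\cN\in\TPCP(A,B)$. Then, with the definitions~\eqref{eq_relent}--\eqref{eq_beta},
\begin{align}\label{eq_main}
D(\rho\|\sigma)\ge D\bigl(\cN(\rho)\|\cN(\sigma)\bigr)-2\int_\R\di t\,\beta_0(t)\log F\bigl(\rho,(\cR^{\frac t2}_{\sigma,\cN}\circ\cN)(\rho)\bigr)\ .
\end{align}
\end{theorem}

\begin{remark}\label{rmk_defined}
The fidelity in~\eqref{eq_main} lies in $[0,1]$. It is continuous in $t$, because imaginary powers are strongly continuous (see facts (b) and (c) in Section~\ref{sec_proof}). The right-hand side is therefore a well-defined element of $(-\infty,+\infty]$.
\end{remark}

\begin{remark}[Universality]
The map $\cR_{\sigma,\cN}:=\int_\R\di t\,\beta_0(t)\,\cR^{t/2}_{\sigma,\cN}$ is independent of $\rho$, and it sends $\cN(\sigma)$ to $\sigma$ by~\eqref{eq_petz} with $b=\id$. As observed in~\cite{JRSWW}, concavity of $\log F(\rho,\cdot)$ turns~\eqref{eq_main} into
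\begin{align}
D(\rho\|\sigma)\ge D\bigl(\cN(\rho)\|\cN(\sigma)\bigr)-2\log F\bigl(\rho,(\cR_{\sigma,\cN}\circ\cN)(\rho)\bigr)\ .
\end{align}
\end{remark}

We prove the theorem in two steps. The first establishes an inequality for each $\eps>0$, and the second lets $\eps$ tend to zero. If $\cN(\rho)$ and $\cN(\sigma)$ are invertible matrices, one may put $\eps=0$ from the start, and the first step is the whole proof.

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

We assume $D(\rho\|\sigma)<\infty$, as otherwise there is nothing to prove, and abbreviate $\hr:=\cN(\rho)$, $\hs:=\cN(\sigma)$, and $\cR^t:=\cR^t_{\sigma,\cN}$. Three standard facts will be used.
\begin{enumerate}
\item[(a)] In a Stinespring representation, $\cN^\dagger(b)=U^\dagger(b\otimes\id)U$ with an isometry $U$. Hence $\cN^\dagger$ is a unital contraction, and $UU^\dagger\le\id$ gives $\cN^\dagger(b)^\dagger\cN^\dagger(b)\le\cN^\dagger(b^\dagger b)$.
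\item[(b)] For $\tau,\tau'\in\Pos(A)$ we have $F(\rho,\tau)\le\sqrt{\tr\tau}$ and $|F(\rho,\tau)-F(\rho,\tau')|^2\le\norm{\tau-\tau'}_1$. This follows from $\norm{ab}_1\le\norm a_2\norm b_2$ and the Powers--St{\o}rmer inequality $\norm{\sqrt\tau-\sqrt{\tau'}}_2^2\le\norm{\tau-\tau'}_1$~\cite{PS70}.
\item[(c)] If contractions $V_n$ converge strongly to $V$, then $V_n\tau V_n^\dagger\to V\tau V^\dagger$ in trace norm for every trace-class $\tau$. This is clear for rank one and extends by linearity and density.
\end{enumerate}

\subsection*{Step 1: Proof for shifted outputs}

Let $S:=\{z\in\mathbb C:0\le\operatorname{Re}z\le1\}$. Call a function on $S$ \emph{regular} if it is bounded, continuous, and holomorphic in the interior. The following lemma is proved in Appendix~\ref{app_scalar}.

\begin{lemma}\label{lem_scalar}
Let $f:S\to\mathbb C$ be regular, with $|f(\ci t)|\le1$ for all $t\in\R$. If $f(\theta)=1+c\,\theta+o(\theta)$ as $\theta\searrow0$, where $c\in\R$, then
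\begin{align}
c\le\int_\R\di t\,\beta_0(t)\log|f(1+\ci t)|\ .
\end{align}
\end{lemma}

Fix $\eps>0$ and write~\eqref{eq_f} as $f_\eps(z)=\tr[\cN^\dagger(Y(z))\,T(z)]$, where
\begin{align}
Y(z):=(\hr+\eps)^{\frac z2}(\hs+\eps)^{-\frac z2}\qquad\text{and}\qquad T(z):=\sigma^{\frac z2}\rho^{1-\frac z2}\ .
\end{align}
We have $Y(0)=\id$ and, by the support condition, $T(0)=\rho$.

\paragraph{Regularity.} The operators $\hr+\eps$ and $\hs+\eps$ have bounded self-adjoint logarithms, so $Y$ is entire and is bounded on $S$ in operator norm. The terms of the series
\begin{align}
\sigma^{\frac z2}\rho^{\frac{1-z}2}=\sum_{i,j}q_j^{\frac z2}\,p_i^{\frac{1-z}2}\,\langle\psi_j|\phi_i\rangle\,|\psi_j\rangle\!\langle\phi_i|
\end{align}
are regular and mutually orthogonal in the Hilbert--Schmidt inner product. On $S$ their squared norms are bounded by the numbers $(p_i+q_j)|\langle\psi_j|\phi_i\rangle|^2$, whose sum is at most $1+\tr\sigma$. The series thus converges in Hilbert--Schmidt norm, uniformly on $S$. Multiplying by $\rho^{\frac12}$ shows that $T$ is regular in trace norm, and so $f_\eps$ is regular.

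\paragraph{The slope at the origin.} For $x>0$, the quotient $(x^{\theta/2}-1)/\theta$ decreases to $\frac12\log x$ as $\theta\searrow0$. Monotone convergence, starting from the finite sum at $\theta=1$, gives
\begin{align}
\frac{\tr T(\theta)-1}{\theta}=\sum_{i,j}w_{ij}\,\frac{(q_j/p_i)^{\frac\theta2}-1}{\theta}\ \longrightarrow\ -\frac12D(\rho\|\sigma)\ .
\end{align}
Put $D_\eps:=2\tr[\hr\,Y'(0)]=\tr[\hr\,(\log(\hr+\eps)-\log(\hs+\eps))]$. Since $\cN^\dagger$ is unital and $T(\theta)\to\rho$ in trace norm,
\begin{align}\label{eq_slope}
\frac{f_\eps(\theta)-1}{\theta}=\frac{\tr T(\theta)-1}{\theta}+\tr\Bigl[\cN^\dagger\Bigl(\frac{Y(\theta)-\id}{\theta}\Bigr)T(\theta)\Bigr]\ \longrightarrow\ \frac{D_\eps-D(\rho\|\sigma)}{2}\ .
\end{align}

\paragraph{The left edge.} As $Y(\ci t)$ is unitary, $|f_\eps(\ci t)|\le\norm{T(\ci t)}_1\le\tr\rho=1$. Lemma~\ref{lem_scalar} therefore applies and yields
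\begin{align}\label{eq_shifted}
D_\eps-D(\rho\|\sigma)\le2\int_\R\di t\,\beta_0(t)\log|f_\eps(1+\ci t)|\ .
\end{align}

\paragraph{The right edge.} Let $z=1+\ci t$ and $Y=Y(z)$, and define
\begin{align}\label{eq_X}
X_{\eps,t}:=\hs^{\frac{\bar z}2}\,Y^\dagger Y\,\hs^{\frac z2}=V(\hr+\eps)V^\dagger\ ,\qquad\text{where}\quad V:=\Bigl(\frac{\hs}{\hs+\eps}\Bigr)^{\frac{\bar z}2}\ .
\end{align}
We have $f_\eps(z)=\tr[L\,\rho^{-\frac{\ci t}2}]$ with $L:=\cN^\dagger(Y)\,\sigma^{\frac z2}\rho^{\frac12}$, and
\begin{align}
L^\dagger L\le\rho^{\frac12}\sigma^{\frac{\bar z}2}\,\cN^\dagger(Y^\dagger Y)\,\sigma^{\frac z2}\rho^{\frac12}=\rho^{\frac12}\,\cR^{\frac t2}(X_{\eps,t})\,\rho^{\frac12}\ .
\end{align}
Here the inequality is (a), and the equality is~\eqref{eq_rotated} together with~\eqref{eq_petz} for $b=Y^\dagger Y$. Monotonicity of the square root now gives
\begin{align}\label{eq_right}
|f_\eps(1+\ci t)|\le\tr\sqrt{L^\dagger L}\le F\bigl(\rho,\cR^{\frac t2}(X_{\eps,t})\bigr)\ .
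\end{align}

\subsection*{Step 2: Removal of the shift}

First note that $\supp(\hr)\subseteq\supp(\hs)$. Indeed, if $Q$ projects onto the kernel of $\hs$, then $\tr[\sigma\cN^\dagger(Q)]=0$. The non-negative operator $\cN^\dagger(Q)$ thus vanishes on $\supp(\sigma)$, and $\tr[\hr\,Q]=\tr[\rho\,\cN^\dagger(Q)]=0$.

Let $\hat p_i$, $\hat q_j$, and $\hat w_{ij}$ be the quantities in~\eqref{eq_relent} for the pair $\hr,\hs$. As $\eps\searrow0$,
\begin{align}\label{eq_Dlimit}
D_\eps=\sum_{i,j}\hat w_{ij}\log\frac{\hat p_i+\eps}{\hat q_j+\eps}\ \longrightarrow\ D(\hr\|\hs)\ .
\end{align}
This is monotone convergence for the positive and the negative terms separately, since each term keeps its sign and grows in modulus as $\eps$ decreases.

For fixed $t$, the contraction $V$ in~\eqref{eq_X} converges strongly to the projector onto $\supp(\hs)$, as one sees on an eigenbasis of $\hs$. By (c), $V\hr V^\dagger\to\hr$ in trace norm. The remaining part of $X_{\eps,t}$ satisfies
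\begin{align}\label{eq_small}
\norm{\eps VV^\dagger}_1=\sum_j\frac{\eps\,\hat q_j}{\hat q_j+\eps}\le\sum_j\min\{\eps,\hat q_j\}\ \longrightarrow\ 0\ ,
\end{align}
because $\sum_j\hat q_j=\tr\sigma<\infty$. Hence $X_{\eps,t}\to\hr$ in trace norm, and $\tr X_{\eps,t}\le1+\tr\sigma$. The map $\cR^{t/2}$ is positive and trace non-increasing, and in particular continuous in trace norm. So~\eqref{eq_right} and (b) imply
\begin{align}
|f_\eps(1+\ci t)|\le\sqrt{1+\tr\sigma}\qquad\text{and}\qquad\limsup_{\eps\searrow0}|f_\eps(1+\ci t)|\le F\bigl(\rho,\cR^{\frac t2}(\hr)\bigr)\ .
\end{align}
The first bound allows us to apply Fatou's lemma to~\eqref{eq_shifted} along $\eps=1/n$. With the second bound and~\eqref{eq_Dlimit}, we obtain
\begin{align}
D(\hr\|\hs)-D(\rho\|\sigma)\le2\int_\R\di t\,\beta_0(t)\log F\bigl(\rho,\cR^{\frac t2}(\hr)\bigr)\ .
\end{align}
The left-hand side exceeds $-\infty$ and the right-hand side is at most zero. Both are therefore finite, and rearranging gives~\eqref{eq_main}.\qed

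\section{Conclusion}

The universal recovery inequality on separable Hilbert spaces follows from the Schwarz inequality for $\cN^\dagger$ and the subharmonicity of $\log|f_\eps|$. Infinite dimensions require little extra work because both outputs are shifted. If only $\cN(\sigma)$ were shifted, $D_\eps$ would equal $-\infty$ whenever $\cN(\rho)$ has infinite entropy. Shifting $\cN(\rho)$ as well takes it out of the trace class, but by~\eqref{eq_small} the part of this shift that reaches the recovery map has vanishing trace.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem_scalar}}\label{app_scalar}

We use the sub-mean-value property, a consequence of Jensen's formula~\cite[Chapter~15]{Rud87}: if $g$ is holomorphic on the open unit disc and $0<r<1$, then
\begin{align}\label{eq_jensen}
\log|g(0)|\le\frac1{2\pi}\int_0^{2\pi}\di s\,\log|g(r\ee^{\ci s})|\ .
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem_scalar}]
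For $0<\theta\le\frac12$, the map
\begin{align}
\varphi(z):=\frac{\ee^{\ci\pi z}-\ee^{\ci\pi\theta}}{\ee^{\ci\pi z}-\ee^{-\ci\pi\theta}}
\end{align}
is a homeomorphism from $S$ onto the closed unit disc with two boundary points removed. It is conformal in the interior and satisfies
\begin{align}
\varphi(\theta)=0\qquad\text{and}\qquad|\varphi'(1+\ci t)|=\frac{\pi\sin(\pi\theta)}{\cosh(\pi t)+\cos(\pi\theta)}\ .
\end{align}
Since $g:=f\circ\varphi^{-1}$ is bounded, Fatou's lemma extends~\eqref{eq_jensen} to $r=1$. On the image of the left edge we have $\log|g|\le0$. Dropping that arc, changing variables on the other, and dividing by $\theta$ gives
\begin{align}
\frac{\log|f(\theta)|}{\theta}\le\int_\R\di t\,\frac{\sin(\pi\theta)}{2\theta\bigl(\cosh(\pi t)+\cos(\pi\theta)\bigr)}\,\log|f(1+\ci t)|\ .
\end{align}
As $\theta\searrow0$, the left-hand side tends to $c$. The kernel tends to $\beta_0(t)$ and lies between $0$ and $2\beta_0(t)$. Because $\log|f|$ is bounded above, Fatou's lemma gives the claim.
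\end{proof}

\section{Construction of the Petz recovery map}\label{app_petz}

Take a Kraus representation $\cN(X)=\sum_kK_kXK_k^\dagger$, and let $E$ have the orthonormal basis $\{|k\rangle\}_k$. The rule
\begin{align}
W\cN(\sigma)^{\frac12}v:=\sum_k\sigma^{\frac12}K_k^\dagger v\otimes|k\rangle\ ,\qquad v\in B\ ,
\end{align}
is well defined and isometric, since the right-hand side has squared norm $\langle v|\cN(\sigma)|v\rangle$. It extends to a partial isometry $W:B\to A\otimes E$ with initial space $\supp(\cN(\sigma))$. The map $\cP_{\sigma,\cN}(X):=\tr_E(WXW^\dagger)$ is completely positive and trace non-increasing. It sends $\cN(\sigma)^{\frac12}b\,\cN(\sigma)^{\frac12}$ to $\sum_k\sigma^{\frac12}K_k^\dagger bK_k\sigma^{\frac12}$, which is~\eqref{eq_petz}. Inputs of this form include all matrix units built from eigenvectors of $\cN(\sigma)$ with nonzero eigenvalues. These span a dense subspace of the trace-class operators on $\supp(\cN(\sigma))$, so~\eqref{eq_petz} determines the map there.

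\end{document}
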